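# Bond Dimension Lower Bounds for Threshold Gates on Periodic Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the bond dimension of a Matrix Product State (MPS) can be when it represents a threshold gate exactly. With open boundaries, the answer is a matrix rank $\kappa$. With periodic boundaries, ranks only give the lower bound $\sqrt\kappa$. We prove that every symmetric function of $n$ bits needs periodic bond dimension at least $\frac18\min\{\kappa,(n\kappa)^{1/3}\}$, even with arbitrary complex tensors that vary from node to node. In particular, the majority gate and the half-filled Dicke state need bond dimension $\Omega(n^{2/3})$, where ranks give $\Omega(n^{1/2})$. For nonnegative tensors the bound rises to $\Omega(n/\log n)$. Weighted threshold gates behave differently: their worst-case periodic bond dimension is $2^{n/4+o(n)}$, which matches the exponent of the rank bound.

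## 1 Introduction

### 1.1 Background

Guo and Draper (2021) define the MPS model as the trace of a product of matrices and show that it represents every boolean function. Their construction uses one bond index for each accepted input. The threshold gate $Th^n_k$, which tests whether at least $k$ of $n$ bits equal $1$, is one of their applications. For majority their bond dimension is at least $2^{n-1}$. We ask how far it can be lowered.

With open boundaries, the least bond dimension is the largest rank $\kappa$ of the function across a cut of the chain (Nisan, 1991; Vidal, 2003). For $Th^n_k$ this is $\min(k,n-k)+1$. The value is the same for the Dicke state with $k$ excitations (Raveh and Nepomechie, 2024).

A trace closes the chain into a ring. Every cut then crosses two bonds, and the rank bound drops to $\sqrt\kappa$. This loss can be real. On a ring of fixed length, a GHZ state with $\kappa$ levels has bond dimension $\kappa^{1/2+o(1)}$ (Strassen, 1987; Vrana and Christandl, 2016).

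We know of no earlier lower bound for majority or Dicke states on a ring that exceeds order $\sqrt n$. The closest results are the following.

- Chatterjee, Kumar, She and Volk (2022) prove quadratic lower bounds for layered algebraic branching programs, which apply to elementary symmetric polynomials. A ring of bond dimension $\chi$ unrolls to a program with $O(n\chi^2)$ vertices, so a quadratic bound gives order $\sqrt n$ again.
- Geometric rank limits the number of GHZ levels that a ring can carry (Kopparty, Moshkovitz and Zuiddam, 2020; Chang, Gesmundo and Zuiddam, 2026). These limits are still of order $\chi^2$.
- Florido-Llinàs et al. (2024) give a polynomial lower bound for Dicke states, under the assumption that all nodes carry the same tensor.

### 1.2 Our Contributions

Our main result, Theorem 3.1, is that the periodic bond dimension of every symmetric function $f$ of $n$ bits satisfies
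$$\tfrac18\min\{\kappa,(n\kappa)^{1/3}\}\ \le\ \chi(f)\ \le\ \kappa .$$
Hence $\chi(f)\ge\kappa^{2/3}/8$, which rules out a quadratic saving for all symmetric functions. When $\kappa=O(\sqrt n)$, the theorem determines $\chi(f)$ up to a constant factor.

For majority it gives $\chi\ge n^{2/3}/13$. We do not close the gap to the upper bound $\lfloor n/2\rfloor+1$. For nonnegative matrices, which include those of Guo and Draper, Theorem 3.7 closes it up to a logarithm.

Two constructions mark the limits of these bounds.

- Every weighted threshold gate has bond dimension at most $2^{n/4+o(n)}$, and the exponent is optimal (Theorem 2.4).
- Majority on $N$ bits has bond dimension $O(N^{5/6})$ if each node may read about $N^{5/6}$ bits (Example 2.5).

The constructions combine known techniques, credited where they are used. The main new argument is in Section 3.

### 1.3 Set-up of the MPS Model

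Let $n\ge2$ and $d\ge1$, and let the input be $x\in\{0,\dots,d\}^n$. Boolean inputs are the case $d=1$. Once the kernel function is contracted with the tensor at each node, an MPS of bond dimension $\chi$ has the form
$$f(x)=\operatorname{tr}\big(A_1(x_1)A_2(x_2)\cdots A_n(x_n)\big),\qquad A_i(x_i)\in\mathbb C^{\chi\times\chi}.\tag{1}$$
The matrices are arbitrary, so the lower bounds hold for every kernel function. Open boundaries and unequal bond dimensions are included by padding with zeros.

We write $\chi(f)$ for the least $\chi$ in (1). If $f$ is real, requiring real matrices costs at most a factor of $2$: replace complex entries by real $2\times2$ blocks and rescale.

Put $N=nd$ and $|x|=\sum_i x_i$. A *sum function* is a nonzero function of the form $f(x)=g(|x|)$, with $g:\{0,\dots,N\}\to\mathbb C$. For $d=1$ these are the nonzero symmetric functions. Define
$$H(j)=\operatorname{rank}\big(g(a+b)\big)_{0\le a\le j,\ 0\le b\le N-j},\qquad \kappa=\max_{0\le j\le N}H(j).$$
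The rank of $f$ across the cut after node $i$ is $H(id)$, so
$$\sqrt{H(id)}\ \le\ \chi(f)\ \le\ \kappa .\tag{2}$$
For $d=1$, $\kappa$ is the optimal open bond dimension. We write $[\,\cdot\,]$ for the indicator of a condition.

## 2 Representation of Threshold Gates

### 2.1 Sum Functions and Binary Forms

Let $R_j$ be the space of complex homogeneous forms of degree $j$ in two variables $s,t$. It has dimension $j+1$. A product of subspaces means the span of the products of their elements. Comparing leading monomials gives
$$\dim R_cE\ge\dim E+c\qquad\text{for every nonzero subspace }E\subseteq R_j.\tag{3}$$

For a sum function, define a linear functional $\lambda$ on $R_N$ by $\lambda(s^{N-a}t^a)=g(a)$, and put
$$J_j=\{p\in R_j:\lambda(pR_{N-j})=0\}.$$
Then $H(j)=j+1-\dim J_j$. The next fact goes back to Sylvester.

**Lemma 2.1.** *We have $\kappa\le N/2+1$, and $H(j)=\min(j+1,\kappa)$ for $j\le N/2$.*

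*Proof.* Let $j_0$ be the least degree with $J_{j_0}\neq0$. Since $H(0)=H(N)=1$, we have $1\le j_0\le N$. For $j<j_0$ we have $H(j)=j+1$. By (3) and $R_1J_j\subseteq J_{j+1}$, the function $H$ is nonincreasing from $j_0-1$ onward. Thus $\kappa=j_0$.

Transposition gives $H(N-j)=H(j)$, so $H(N-\kappa+1)=\kappa$. Therefore $N-\kappa+1\ge\kappa-1$, and $H$ equals $\kappa$ between these two degrees. $\square$

**Example 2.2** (Threshold gates and Dicke states). Let $1\le k\le n$, and put
$$Th^n_k(x)=[\,|x|\ge k\,],\qquad Ex^n_k(x)=[\,|x|=k\,].$$
The second function is the unnormalized amplitude of the Dicke state.

In both cases, the row space of the matrix defining $H(j)$ is spanned by the rows with $\max(0,k-n+j)\le a\le\min(j,k)$. These rows have their first nonzero entries in distinct columns. Hence $H(j)=\min(j,n-j,k,n-k)+1$ and $\kappa=\min(k,n-k)+1$.

### 2.2 Sums of Product Functions on a Ring

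A *product function* has the form $\prod_i\varphi_i(x_i)$. Diagonal matrices represent a sum of $\rho$ product functions with bond dimension $\rho$. A ring can do better.

The next lemma is the convexity construction of Behrend (1946), written as an MPS. Such constructions are used for equality testing on cycles by Alon, Efremenko and Sudakov (2017).

**Lemma 2.3.** *Let $S\subseteq\prod_{l=1}^D\{0,\dots,B_l-1\}$, and suppose every point of $S$ is an extreme point of its convex hull. Let $G=\prod_l\mathbb Z/nB_l\mathbb Z$. Then every sum of at most $|G||S|$ product functions has bond dimension at most $|G|$.*

*Proof.* Index the terms $\prod_i\varphi_i^{a,\sigma}(x_i)$ by $(a,\sigma)\in G\times S$. Define matrices on $\mathbb C^G$ by
$$A_i(x_i)=\sum_{a,\sigma}\varphi_i^{a,\sigma}(x_i)\,|a+(i-1)\sigma\rangle\langle a+i\sigma|\qquad(i<n),$$
$$A_n(x_n)=\sum_{a,\sigma}\varphi_n^{a,\sigma}(x_n)\,|a+(n-1)\sigma\rangle\langle a| .$$
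A choice of $(a_i,\sigma_i)$ at each node contributes to the trace only if $\sigma_1+\dots+\sigma_{n-1}=(n-1)\sigma_n$ in $G$. On both sides, coordinate $l$ lies in $[0,nB_l)$, so the equality holds in $\mathbb Z^D$.

Since $\sigma_n$ is extreme, all $\sigma_i$ coincide. Matching adjacent indices then forces all $a_i$ to coincide. The trace is therefore the required sum. $\square$

### 2.3 Weighted Gates and Integer Inputs

**Theorem 2.4.** *Every weighted threshold gate $f(x)=[\,w_0+\sum_iw_ix_i\ge0\,]$ on $\{0,1\}^n$ satisfies*
$$\chi(f)\le2^{\,n/4+O(\sqrt{n\log n})}.$$
*With the inputs in the given order, some such gate has open bond dimension $2^{\lfloor n/2\rfloor}$ and $\chi(f)\ge2^{\lfloor n/2\rfloor/2}$.*

*Proof.* For the lower bound, compare two $\lfloor n/2\rfloor$-bit integers written one after the other. The matrix across the cut between them is triangular and has full rank.

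For the upper bound, we may take the weights to be integers with $|w_i|<2^M$, where $M=O(n\log n)$ (Muroga, Toda and Takasu, 1961). We first reduce to equations, as Hansen and Podolskii (2010) do. Put
$$T_l(x)=\lfloor w_0/2^l\rfloor+\sum_i\lfloor w_i/2^l\rfloor x_i .$$
Then $0\le T_l-2T_{l+1}\le n+1$ and $T_M\le0$. Consequently
$$f=[T_M=0]+\sum_{l=0}^{M-1}[\,T_l\ge0>T_{l+1}\,].$$
Each event in the sum allows at most $n^2$ values of the pair $(T_l,T_{l+1})$. Two integer equations $T'=T''=0$ are equivalent to $T'+CT''=0$ when $C>\max|T'|$. So $f$ is a sum of $n^{O(1)}$ indicators $[T=0]$. Each $T$ is an integer affine function with $|T|\le2^{M'}$ on the cube, where $M'=O(n\log n)$.

Next we reduce modulo a prime and subtract the false solutions, a device used by Carmosino et al. (2016). A nonzero value of $T$ has at most $M'$ prime factors. Among the first $\lceil2^{n/2}\rceil$ primes there is therefore a prime $P=O(n2^{n/2})$ for which
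$$F=\{z\in\{0,1\}^n:T(z)\ne0,\ P\mid T(z)\}$$
has at most $M'2^{n/2}$ elements. Every term on the right of
$$[T(x)=0]=\frac1P\sum_{c=0}^{P-1}e^{2\pi\mathrm i\,cT(x)/P}-\sum_{z\in F}[x=z]$$
is a product function. Thus $f$ is a sum of at most $\rho=2^{n/2}n^{O(1)}$ product functions.

Finally, take $D=\lceil\sqrt{n/\log n}\,\rceil+1$ and $B=\lceil\rho^{1/(2D-2)}\rceil$. Some sphere about the origin meets $\{0,\dots,B-1\}^D$ in a set $S$ of at least $B^{D-2}/D$ points. Here $|G|=(nB)^D$, so $|G||S|\ge B^{2D-2}\ge\rho$. Lemma 2.3 gives
$$\chi(f)\le(nB)^D\le(2n)^D\rho^{\frac12+\frac1{2D-2}}=2^{\,n/4+O(\sqrt{n\log n})}.\qquad\square$$

**Example 2.5** (Majority with grouped inputs). Take $S=\{(c,c^2):0\le c<n\}$, with $B_1=n$ and $B_2=n^2$. Then $|G|=n^5$ and $|G||S|=n^6$.

Let $d=n^5-1$. By the discrete Fourier transform, every sum function is a sum of $N+1\le n^6$ product functions. Its bond dimension is therefore at most $n^5=O(N^{5/6})$.

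Now let $n$ be even, and read $x_i$ as the number of ones in a group of $d$ bits. Then $[\,|x|\ge N/2\,]$ is majority on $N$ bits. Its open bond dimension is $N/2+1$, so the ring gives a polynomial saving.

## 3 Lower Bounds for Symmetric Functions

### 3.1 Main Results and Techniques

**Theorem 3.1.** *If a sum function has a representation (1) with $\chi<\kappa/8$, then*
$$N\kappa\le192\,(2\chi+d-1)\,\chi^2 .\tag{4}$$
*In particular, every nonzero symmetric function $f:\{0,1\}^n\to\mathbb C$ satisfies*
$$\chi(f)\ \ge\ \tfrac18\min\{\kappa,(n\kappa)^{1/3}\}\ \ge\ \tfrac18\kappa^{2/3}.$$

Combining this with Example 2.2 gives the following.

**Corollary 3.2.** *For $k=\lceil n/2\rceil$, both $Th^n_k$ and $Ex^n_k$ need bond dimension at least $n^{2/3}/13$. For $1\le k\le\sqrt n$, their optimal bond dimension is $\Theta(k)$.*

The idea of the proof is as follows. A linear combination of input prefixes determines a matrix $X$ and a form $p\in R_j$. If $X=0$, then $p\in J_j$. We try to annihilate rows of $X$ while keeping $p$ outside $J_j$.

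Each row imposes $\chi$ linear conditions, so dimension counting annihilates about $\kappa/\chi$ rows. This is the rank bound. We show that, in an averaged sense, the same gain is available again after every $4\chi$ input bits. There are only $\chi$ rows, so $(n/\chi)(\kappa/\chi)=O(\chi)$.

Searching for low-rank combinations of matrix products is a familiar strategy in work on lengths of matrix algebras (Pappacena, 1997; Shitov, 2019). There a generator can be used repeatedly. In (1), each node is used once and its matrices may all be singular. Lemma 3.4 provides a substitute for the Cayley–Hamilton theorem in this setting.

A statement holds *generically* if it holds on a nonempty Zariski open set.

### 3.2 Ideals Attached to Row Spaces

Fix a representation (1) of a sum function. From now on, degrees denoted $j$ are multiples of $d$. For a word $y$ of $l$ letters, put $m(y)=s^{ld-|y|}t^{|y|}$. These monomials span $R_{ld}$.

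For $j=id$, let $L_j$ be the vector space of pairs $(X,p)\in\mathbb C^{\chi\times\chi}\times R_j$ such that
$$\operatorname{tr}\big(XA_{i+1}(y_{i+1})\cdots A_n(y_n)\big)=\lambda\big(p\,m(y)\big)\qquad\text{for all }y=(y_{i+1},\dots,y_n).$$
For a subspace $U\subseteq\mathbb C^\chi$ of row vectors, define
$$I_j(U)=\{p:(X,p)\in L_j\text{ for some }X\text{ with }UX=0\},$$
$$K_j(U)=\{X:(X,0)\in L_j,\ UX=0\}.$$
We abbreviate $U+\mathbb Cv$ to $U+v$.

**Lemma 3.3.**

1. *$I_j(0)=R_j$ and $I_j(\mathbb C^\chi)=J_j$.*
2. *If $U\subseteq U'$, then $I_j(U')\subseteq I_j(U)$, with codimension at most $\chi\dim(U'/U)$.*
3. *If $d\mid c$ and $j+c\le N$, then $R_cI_j(U)\subseteq I_{j+c}(U)$.*

*Proof.* For every prefix $x$ of length $i$, the pair $(A_1(x_1)\cdots A_i(x_i),m(x))$ lies in $L_j$. Also, $(0,p)\in L_j$ exactly when $p\in J_j$. This proves part 1.

Each additional row imposes $\chi$ linear conditions on $(X,p)$, and projecting to $p$ cannot increase the codimension. This proves part 2.

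If $(X,p)\in L_j$, then $(XA_{i+1}(y),p\,m(y))\in L_{j+d}$ for each letter $y$. Right multiplication preserves the condition $UX=0$. Iterating proves part 3. $\square$

### 3.3 A Common Multiplier for Generic Rows

Let $h$ be the least multiple of $d$ with $h\ge2\chi$. Thus $h\le2\chi+d-1$.

**Lemma 3.4.** *Fix $U$ and $j$ with $j+2h\le N$. There is a nonzero form $q$, of some degree $e\le h$, such that for generic $v\in\mathbb C^\chi$,*
$$q\,R_{2h-e}\,I_j(U)\subseteq I_{j+2h}(U+v)\qquad\text{and}\qquad e\le\dim I_{j+h}(U)-\dim I_{j+h}(U+v).$$

The point of the lemma is that $q$ does not depend on $v$.

*Proof.* For $p\in I_j(U)$ and $v\in\mathbb C^\chi$, put
$$E(p,v)=\{r\in R_h:rp\in I_{j+h}(U+v)\}.$$
By Lemma 3.3,
$$\operatorname{codim}_{R_h}E(p,v)\le\dim I_{j+h}(U)-\dim I_{j+h}(U+v)\le\chi .\tag{5}$$
In particular $E(p,v)\ne0$. Let $q(p,v)$ be the greatest common divisor of its elements, normalized to have leading coefficient $1$.

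*Step 1: the divisor is generically constant.* The space $E(p,v)$ is the projection of the solution space of a linear system in $(X,r)$. The coefficients of this system are polynomials in $(p,v)$. Run Gaussian elimination and Euclid's algorithm over the field of rational functions in $(p,v)$.

This computation specializes correctly on a nonempty Zariski open set $\Omega\subseteq I_j(U)\times\mathbb C^\chi$. On $\Omega$, the form $q(p,v)$ has a fixed degree $e$ and its coefficients are rational functions.

Consider a line $c\mapsto(p,v+cv')$. Every space $E(p,v+cv')$ contains
$$\{r\in R_h:rp\in I_{j+h}(U+v+v')\}.$$
Similarly, on a line $c\mapsto(p+cp',v)$, every space $E(p+cp',v)$ contains $E(p,v)\cap E(p',v)$. In both cases the common subspace has codimension at most $2\chi<\dim R_h$, so it is nonzero.

Along either kind of line, all the divisors therefore divide one fixed nonzero form. Such a form has finitely many normalized divisors. A rational function with finitely many values on a line is constant there. So all partial derivatives of the coefficients of $q(p,v)$ vanish on $\Omega$, and $q(p,v)$ equals a single form $q$ on $\Omega$.

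*Step 2: the multiples of $q$.* Let $(p,v)\in\Omega$. Since $E(p,v)\subseteq qR_{h-e}$, its codimension is at least $e$. Together with (5), this gives the bound on $e$.

We claim that $R_hE(p,v)=qR_{2h-e}$. This is clear if $e=h$. Otherwise $E(p,v)/q\subseteq R_{h-e}$ has no common projective zero, so it contains two coprime forms $r_1,r_2$. The map $(a_1,a_2)\mapsto a_1r_1+a_2r_2$ on $R_h\times R_h$ has kernel $R_e\cdot(r_2,-r_1)$. Its image has dimension $2(h+1)-(e+1)=\dim R_{2h-e}$, which proves the claim.

Lemma 3.3(3) now gives $qR_{2h-e}\,p\subseteq I_{j+2h}(U+v)$. For generic $v$, the forms $p$ with $(p,v)\in\Omega$ make up a nonempty open subset of $I_j(U)$. They span $I_j(U)$, and the inclusion follows. $\square$

### 3.4 Annihilating Several Rows at Once

For a generic tuple of rows $v_1,v_2,\dots$, write $U_a=\operatorname{span}(v_1,\dots,v_a)$ and define
$$\mu_j(a)=\dim I_j(U_a)-\dim J_j,\qquad \delta_j(a)=\dim\big(v_{a+1}K_j(U_a)\big)\qquad(a\ge0).$$
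These numbers are computed from ranks of matrices that depend polynomially on the rows, so their generic values are well defined. Both vanish for $a\ge\chi$.

By Lemma 3.3, $\mu_j$ is nonnegative and nonincreasing, and
$$\mu_j(0)=H(j),\qquad \mu_j(a)\ge H(j)-a\chi .\tag{6}$$
Applying the same generic row to both sides of $K_j(U_{a+1})\subseteq K_j(U_a)$ gives
$$\chi\ge\delta_j(a)\ge\delta_j(a+1)\ge0.\tag{7}$$

**Lemma 3.5.** *Let $j'=j+2h\le N/2$. For all $a\ge0$ and $b\ge1$,*
$$\mu_{j'}(a+b)\ \ge\ \mu_j(a)-\big(\mu_{j+h}(a)-\mu_{j+h}(a+1)\big)-\sum_{c=0}^{b-1}\big(\delta_{j'}(a)-\delta_{j'}(a+c)\big).$$

*Proof.* Let $U=U_a$ be generic. If $I_j(U)=0$, the right side is nonpositive and there is nothing to prove. Otherwise take $q$ and $e$ from Lemma 3.4, and put $Z=qR_{2h-e}I_j(U)$.

By (3), $\dim Z\ge\dim I_j(U)+2h-e$. Lemma 2.1 gives $H(j')\ge H(j)$, so $\dim J_{j'}\le\dim J_j+2h$. Hence
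$$\dim Z-\dim J_{j'}\ \ge\ \mu_j(a)-e\ \ge\ \mu_j(a)-\big(\mu_{j+h}(a)-\mu_{j+h}(a+1)\big).\tag{8}$$

Choose further generic rows $u_1,\dots,u_b$. By Lemma 3.4, $Z\subseteq I_{j'}(U+u_c)$ for each $c$. Write $K=K_{j'}(U)$, and let $C$ be the cokernel of
$$K\longrightarrow u_1K\oplus\dots\oplus u_bK,\qquad Y\longmapsto(u_1Y,\dots,u_bY).$$
The target has dimension $b\,\delta_{j'}(a)$. Imposing the conditions $u_cY=0$ one at a time shows that the map has rank $\sum_{c=0}^{b-1}\delta_{j'}(a+c)$. Thus
$$\dim C=\sum_{c=0}^{b-1}\big(\delta_{j'}(a)-\delta_{j'}(a+c)\big).\tag{9}$$

Given $p\in Z$, choose $X$ with $(X,p)\in L_{j'}$ and $UX=0$. It is unique modulo $K$. For each $c$ there is another such choice $X_c$ with $u_cX_c=0$, so
$$u_cX=u_c(X-X_c)\in u_cK .$$
The class of $(u_1X,\dots,u_bX)$ therefore defines a linear map $Z\to C$.

If $p$ lies in its kernel, some $Y\in K$ satisfies $u_c(X-Y)=0$ for every $c$. Then $p\in I_{j'}(U+u_1+\dots+u_b)$. This space consequently has dimension at least $\dim Z-\dim C$. Now apply (8) and (9). $\square$

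Both error terms in Lemma 3.5 telescope when summed over $a$. Define
$$\Phi_j=\sum_{a\ge0}\mu_j(a),\qquad\text{so that}\qquad0\le\Phi_j\le\chi\kappa .\tag{10}$$

**Lemma 3.6.** *If $j'=j+2h\le N/2$, then*
$$\Phi_{j'}-\Phi_j\ \ge\ \max\Big\{0,\ \frac{H(j')\,\big(H(j')-2\chi\big)}{4\chi}\Big\}.$$

*Proof.* Sum Lemma 3.5 over $a\ge0$. The first error term sums to $H(j+h)\le H(j')$. By (7), the second sums to
$$\sum_{c=0}^{b-1}\ \sum_{a<c}\delta_{j'}(a)\le\chi\binom b2 .$$
We obtain
$$\Phi_{j'}-\sum_{a<b}\mu_{j'}(a)\ \ge\ \Phi_j-H(j')-\chi\binom b2 .$$
By (6), $\sum_{a<b}\mu_{j'}(a)\ge bH(j')-\chi\binom b2$. Therefore
$$\Phi_{j'}-\Phi_j\ge(b-1)\big(H(j')-b\chi\big)\qquad\text{for every }b\ge1.$$

Taking $b=1$ gives the bound $0$. For the other bound, put $z=H(j')/\chi>0$ and let $b\ge1$ be an integer nearest to $(z+1)/2$. Then
$$(b-1)(z-b)\ge\frac{(z-1)^2-1}4=\frac{z(z-2)}4 .\qquad\square$$

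**Proof of Main Theorem 3.1.** Suppose $\chi<\kappa/8$. By Lemma 2.1, $H(j)\ge2\kappa/3$ whenever $N/3\le j\le N/2$.

Apply Lemma 3.6 to the consecutive multiples of $2h$ in $[0,N/2]$. No step decreases $\Phi$. At least $N/(12h)-1$ steps end in $[N/3,N/2]$, and each of these increases $\Phi$ by at least
$$\frac1{4\chi}\cdot\frac{2\kappa}3\cdot\Big(\frac{2\kappa}3-\frac\kappa4\Big)=\frac{5\kappa^2}{72\chi}.$$
By (10),
$$\frac N{12h}\le1+\frac{72\chi^2}{5\kappa}.$$

The degree $d\lfloor n/2\rfloor$ lies in $[N/3,N/2]$, so (2) gives $1\le3\chi^2/(2\kappa)$. Hence $N/(12h)\le16\chi^2/\kappa$. Since $h\le2\chi+d-1$, this proves (4).

For $d=1$, inequality (4) reads $n\kappa\le384\chi^3$, which implies $\chi\ge(n\kappa)^{1/3}/8$. The last inequality of the theorem follows from $\kappa\le n/2+1\le n$. $\square$

### 3.5 Nonnegative MPS

Without cancellation, a cut-and-paste argument of the kind used in communication complexity gives a nearly optimal bound.

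**Theorem 3.7.** *Suppose (1) represents $Th^n_k$ or $Ex^n_k$, and all matrices $A_i(x_i)$ have nonnegative entries. Then*
$$\min(k,n-k)+1\le2\chi\log_2(2\chi).$$

*Proof.* For a prefix $x$ and a completion $y$, write $A(x)$ and $A(y)$ for the corresponding matrix products. Call an index $\alpha$ *live* for $x$ if there are a completion $y$ and an index $\beta$ with
$$|x|+|y|=k,\qquad A(x)_{\alpha\beta}A(y)_{\beta\alpha}>0 .$$
A prefix of length at most $\min(k,n-k)$ can be completed to weight $k$, so it has a live index. An index that is live for an extension of $x$ is also live for $x$.

Fix $\alpha$ and a prefix length. Suppose $\alpha$ is live for $x$ and $x'$, where $|x|<|x'|$, with completions $y,y'$ and the same $\beta$. Then the input $xy'$ has positive trace and weight less than $k$, which is impossible. So $\alpha$ is live for prefixes of at most $\chi$ distinct weights.

Any prefix can be extended by $2\chi-1$ bits in $2\chi$ ways with distinct weights. One of these extensions retains at most half of the live indices. Starting from the empty prefix, no live index would remain after $\lfloor\log_2\chi\rfloor+1$ rounds. Therefore
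$$(2\chi-1)\big(\lfloor\log_2\chi\rfloor+1\big)>\min(k,n-k).\qquad\square$$

## 4 Conclusion

The exponential bond dimension in Guo and Draper's construction of majority can be lowered to $\lfloor n/2\rfloor+1$. No choice of kernel function or tensors lowers it below $n^{2/3}/13$. More generally, periodic boundaries cannot reduce the bond dimension of a symmetric function from $\kappa$ to less than $\kappa^{2/3}/8$. For weighted threshold gates they halve the worst-case exponent. All of these bounds concern exact representation, and we make no claim about approximate or border bond dimension.

It remains open whether majority needs linear bond dimension over $\mathbb C$. Our proof inspects only bonds that are at least $2\chi$ bits apart. Inequality (4) gives $N=O(\chi^{3/2})$ for majority even when each node reads up to $\chi$ bits. In that setting, Example 2.5 attains $N=\Theta(\chi^{6/5})$. A lower bound with exponent above $5/6$ must therefore use the bonds inside these groups of bits.

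## References

- Alon, N., Efremenko, K. and Sudakov, B. (2017). Testing equality in communication graphs. *IEEE Transactions on Information Theory* 63.
- Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32.
- Carmosino, M., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R. and Schneider, S. (2016). Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *ITCS*.
- Chang, C.-Y., Gesmundo, F. and Zuiddam, J. (2026). Border subrank of higher order tensors and algebras. arXiv:2604.19872.
- Chatterjee, P., Kumar, M., She, A. and Volk, B. L. (2022). Quadratic lower bounds for algebraic branching programs and formulas. *Computational Complexity* 31.
- Florido-Llinàs, M., Alhambra, Á. M., Trivedi, R., Schuch, N., Pérez-García, D. and Cirac, J. I. (2024). The product structure of MPS-under-permutations. arXiv:2410.19541.
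- Guo, E. and Draper, D. (2021). Representation theorem for matrix product states. arXiv:2103.08277.
- Hansen, K. A. and Podolskii, V. V. (2010). Exact threshold circuits. *CCC*.
- Kopparty, S., Moshkovitz, G. and Zuiddam, J. (2020). Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472.
- Muroga, S., Toda, I. and Takasu, S. (1961). Theory of majority decision elements. *Journal of the Franklin Institute* 271.
- Nisan, N. (1991). Lower bounds for non-commutative computation. *STOC*.
- Pappacena, C. J. (1997). An upper bound for the length of a finite-dimensional algebra. *Journal of Algebra* 197.
- Raveh, D. and Nepomechie, R. I. (2024). Dicke states as matrix product states. arXiv:2408.04729.
- Shitov, Y. (2019). An improved bound for the lengths of matrix algebras. *Algebra & Number Theory* 13.
- Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376.
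- Vidal, G. (2003). Efficient classical simulation of slightly entangled quantum computations. *Physical Review Letters* 91, 147902.
- Vrana, P. and Christandl, M. (2016). Entanglement distillation from Greenberger–Horne–Zeilinger shares. arXiv:1603.03964.
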